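# Certifying Compositions: A Square-Root Law for Networks of $\mathcal S$-Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient sets of several classifiers determine a robustness certificate for their weighted average. We study the same problem when the classifiers are wired into an arbitrary network of depth $L$. The best certificate is then intractable, and we determine how closely it can be approached in polynomial time. For ellipsoidal gradient sets, one semidefinite program certifies at least half of the radius that is optimal for sets $O(\sqrt L)$ times larger, whatever the width and the skip connections. Improving the order $\sqrt L$ is NP-hard. For arbitrary convex gradient sets of dimension $m\le L$, the threshold is $\sqrt{mL}$ up to a factor $O(\sqrt{\log 2m})$. Without enlarging the sets, the best achievable loss in radius is $m^{(1/2+o(1))L}$. The upper bounds follow from a new multilinear Grothendieck inequality. The lower bounds extend to feedback, where they show that the real structured singular value with $N$ non-repeated scalar blocks is NP-hard to approximate within $N^{1-\varepsilon}$.

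## 1. Introduction

Large classifiers are assembled from parts, and scalable certification methods assemble their guarantees in the same way. Petrov et al. (2023) describe each part by a set $\mathcal S$ that contains its gradients. They show that a weighted ensemble inherits the weighted Minkowski sum of these sets, and use this to bound what ensembling can do for certified robustness.

Averaging is only the simplest way to combine models. In stacked ensembles, residual networks and pooling architectures, members read the outputs of other members. Applying the Minkowski rule repeatedly remains sound, but can lose a power of the width at every layer. Semidefinite programs do much better in practice (Raghunathan et al., 2018; Fazlyab et al., 2019). However, the published approximation guarantees that we know of cover one hidden layer of scalar neurons (Wang et al., 2022). Two questions remain:

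i. *Given the gradient sets of the members and an arbitrary wiring, how much of the best possible certificate can be obtained efficiently?*

ii. *Is the loss a defect of current methods, or must every efficient method suffer it?*

We measure the loss by two numbers. A certifier has *slack* $t$ and *ratio* $F$ if its radius is at least $1/F$ times the optimal radius for members with $t$ times larger gradient sets. Our answers are as follows.

i. One semidefinite program has ratio $\frac65(1+256\kappa^2/t^2)^{L/2}$ at every slack $t\ge1$ (Section 3). Here $\kappa=1$ for ellipsoids, and $\kappa^2=O(m\log 2m)$ for arbitrary convex sets of dimension $m$. The bound does not depend on the input dimension, the number of members or the weights.

ii. Unless $\mathrm P=\mathrm{NP}$, no efficient method does substantially better in any of the regimes below (Section 4).

| Setting | Quantity | Achievable | NP-hard |
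|---|---|---|---|
| Ellipsoids | slack for ratio 2 | $16\sqrt L$ | $c\sqrt L$ |
| Ellipsoids | ratio at slack $1\le t\le c\sqrt L$ | $e^{O(L/t^2)}$ | $e^{cL/t^2}$ |
| Dimension $m\le L$ | slack for ratio 2 | $O(\sqrt{mL\log 2m})$ | $c\sqrt{mL}$ |
| Dimension $m\to\infty$ | ratio at slack 1 | $m^{(1/2+o(1))L}$ | $m^{(1/2-o(1))L}$ |
| $N$ neurons with feedback | error factor for the well-posedness margin | $O(N)$ (Rump, 1997) | $N^{1-\varepsilon}$ |

Here $c>0$ is an absolute constant. All proofs are in Appendix B.

## 2. Related work

**Certificates for composed classifiers.** We use the $\mathcal S$-Lipschitz framework of Petrov et al. (2023), whose ensembles are networks of depth one. For scalar neurons, our benchmark is the *formal global Lipschitz constant*, and our program is the primal form of LipSDP (Fazlyab et al., 2019). Wang et al. (2022) proved the ratios $\sqrt{\pi/2}$ for $\ell_2$ and Grothendieck's constant for $\ell_\infty$ with one hidden layer, together with hardness results. Much of the later work addresses the cost of solving the program (Syed & Hu, 2025; Chen & Ren, 2026).

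**Conservatism in robust control.** Measuring a relaxation by how much the uncertainty set must be dilated is standard in control (Doyle, 1982; Ben-Tal & Nemirovski, 2002). Rump (2001) solved a problem of Megretski on the conservatism of quadratic stability tests. For non-repeated real uncertainty, the robustness margin is NP-hard to compute (Poljak & Rohn, 1993) and to approximate within some constant (Coxson & DeMarco, 1994). The stronger inapproximability result of Fu (1997) needs repeated parameters.

**Grothendieck inequalities.** Blei (1979) and Tonge (1978) gave multilinear versions of Grothendieck's inequality. Applying the classical inequality once per layer, in the spirit of Krivine (1974), gives ratios of the form $(1+O(1/t))^L$ for scalar neurons, and hence slack $O(L)$. The new points in our upper bound are the quadratic dependence on $1/t$ and the treatment of arbitrary asymmetric sets. The proof uses dyadic splitting, a classical device for triangular sums (Kwapień & Pełczyński, 1970), but avoids its usual logarithmic loss.

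## 3. $\mathcal S$-Certificates for Networks

Throughout, $|\cdot|$ is the Euclidean norm, and perturbations are measured in $\ell_p$ with $p\in\{2,\infty\}$. Appendix A lists the symbols.

### 3.1. The Optimal Certificate

Let $\mathcal S$ be compact and convex, with support function $\rho_{\mathcal S}(\delta)=\max_{s\in\mathcal S}s^\top\delta$. Following Petrov et al. (2023), a function $\varphi$ is *$\mathcal S$-Lipschitz* if $\varphi(y')-\varphi(y)\le\rho_{\mathcal S}(y'-y)$ for all $y,y'$.

**Definition 1 (Network).** A network of depth $L$ on $\mathbb R^d$ has members $j=1,\dots,N$, placed in layers $\ell(j)\in\{1,\dots,L\}$. Member $j$ outputs the scalar $u_j=\varphi_j(y_j)$, where $\varphi_j$ is $\mathcal S_j$-Lipschitz. The vector $y_j$ is an affine function of the input $x$ and of the outputs of all earlier layers. The output $h(x)$ is an affine function of $x$ and of all the $u_j$.

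A classifier with several class scores counts as several members. The output $h$ is the score of a competing class minus the score of the predicted class, so $h(x)=-r$ for a prediction gap $r>0$. With several competing classes one takes the smallest certified radius, which preserves all our ratios.

For $s=(s_1,\dots,s_N)$, let $g(s)\in\mathbb R^d$ be the gradient of $h$ when every member is replaced by the linear function $y\mapsto s_j^\top y$.

**Proposition 1 (Optimal certificate).** *Let $\mathcal S_*=\operatorname{conv}\{g(s):s_j\in\mathcal S_j\}$. Then $h$ is $\mathcal S_*$-Lipschitz, so $h(x+\delta)\le0$ whenever $\rho_{\mathcal S_*}(\delta)\le r$. For any other $\delta$, there are $\mathcal S_j$-Lipschitz members that have the same outputs at $x$ and give $h(x+\delta)>0$.*

**Example 1 (The Minkowski rule does not compose).** Let each layer apply $d$ members with $\mathcal S_j=[-1,1]$ coordinatewise, followed by an orthogonal matrix with entries $\pm d^{-1/2}$. Let $h$ be the first output coordinate. Then $\mathcal S_*$ has Euclidean radius 1. Repeated Minkowski sums give a set of radius $d^{(L-1)/2}$.

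### 3.2. Measuring Conservatism

Let $m_j$ be the affine dimension of $\mathcal S_j$. Within its affine hull, $\mathcal S_j$ has a unique enclosing ellipsoid of least volume,
$$\{c_j+A_j^\top v:\ v\in\mathbb R^{m_j},\ |v|\le1\}.$$
We regard these ellipsoids as part of the input. For polytopes given by their vertices, they are found by convex programming. For $t\ge1$, put
$$\mathcal S_j^{(t)}=c_j+t(\mathcal S_j-c_j),\qquad \Lambda(t)=\max\{g(s)^\top\delta:\ s_j\in\mathcal S_j^{(t)},\ \|\delta\|_p\le1\}.$$
The function $\Lambda$ is nondecreasing. By Proposition 1, the optimal certified radius is $r/\Lambda(1)$.

Dilation scales the nonlinear part of a member. For instance, it turns $\operatorname{ReLU}(y)=\frac y2+\frac{|y|}2$ into $\frac y2+t\frac{|y|}2$.

**Definition 2 (Slack and ratio).** A certifier has slack $t$ and ratio $F$ on a class of networks if, for each of them, it returns a number $\Gamma$ with $\Lambda(1)\le\Gamma\le F\Lambda(t)$.

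### 3.3. A Semidefinite Certificate

Consider the increments $\Delta y_j,\Delta u_j,\Delta h$ caused by a perturbation $\delta$, and define
$$e_j=\Delta u_j-c_j^\top\Delta y_j,\qquad z_j=A_j\Delta y_j\in\mathbb R^{m_j}.$$
The enclosing ellipsoid gives $|e_j|\le|z_j|$. Treat the input coordinates as additional indices $i$ in layer 0, with $e_i=\delta_i$, and write $i\prec j$ for $\ell(i)<\ell(j)$. Substituting layer by layer gives
$$z_j=\sum_{i\prec j}M_{ji}\,e_i,\qquad \Delta h=\sum_i f_i\,e_i. \tag{1}$$
The coefficients $M_{ji}\in\mathbb R^{m_j}$ and $f_i\in\mathbb R$ depend only on the wiring and the ellipsoids.

Now replace each scalar $e_i$ by a vector $E_i\in\mathbb R^{d+N}$, and put $Z_{jb}=\sum_{i\prec j}(M_{ji})_bE_i$ for $1\le b\le m_j$. Define
$$\Gamma=\max\Big\{\Big|\sum_if_iE_i\Big|\ :\ |E_j|^2\le\sum_b|Z_{jb}|^2\text{ for all members }j,\quad \big\|(|E_i|)_{\ell(i)=0}\big\|_p\le1\Big\}. \tag{2}$$
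Then $\Gamma^2$ is the value of a semidefinite program in the Gram matrix of the $E_i$. As usual, we suppress the arbitrarily small error made in solving it.

**Theorem 1 (Certification of networks).** *Let*
$$\kappa^2=\begin{cases}1&\text{if all }\mathcal S_j\text{ are ellipsoids, of any dimension},\\ m&\text{if all }\mathcal S_j\text{ are centrally symmetric and }m_j\le m,\\ 2m\ln(16m)&\text{if the }\mathcal S_j\text{ are arbitrary and }m_j\le m.\end{cases}$$
*For every network of depth $L$ and every $t\ge1$,*
$$\Lambda(1)\ \le\ \Gamma\ \le\ \frac65\Big(1+\frac{256\,\kappa^2}{t^2}\Big)^{L/2}\Lambda(t).$$
*In particular, $\Gamma\le2\Lambda(16\kappa\sqrt L)$.*

**The ellipsoidal case is broad.** The ellipsoids may be degenerate and need not be centred at the origin. They cover slope-restricted neurons and $\ell_2$-Lipschitz classifiers, including Gaussian-smoothed ones. A Minkowski sum of ellipsoids can be split into several members of the same layer without changing $\Lambda$. Hence $\kappa=1$ is also available for $\ell_1$-Lipschitz members, whose gradient sets are cubes.

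**Why the square root appears.** We represent a solution of (2) by a random choice of linear members together with a random signed weight. Divide the layers into two halves. Paths that stay in the first half and paths that stay in the second contribute orthogonal weights, so doubling the depth costs a factor $\sqrt2$. Only paths that visit both halves need Grothendieck's inequality. Their contribution is quadratic, and its effect is summable over all scales.

## 4. Limits of Efficient Certification

### 4.1. Certification Governed by Depth

**Theorem 2 (Hardness from depth).** *Fix integers $m,t\ge1$, put $n=3200(\lceil t^2/m\rceil+t)$, and fix $L\ge2n$. On networks of depth $L$ whose gradient sets are $m$-dimensional simplices, it is NP-hard to achieve slack $t$ and ratio $1.02^{\lfloor L/(2n)\rfloor}$.*

**Voting cancels the slack.** The proof builds a subnetwork that computes the expected outcome of a threshold vote among $n$ biased coins. The members choose the biases. Small biases already decide the vote, and large ones cannot push its expectation outside $[-1,1]$. The subnetwork therefore has almost the same gradient set before and after dilation.

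For $m=1$ the simplices are segments. They are ellipsoids, and each is the gradient set of one scaled ReLU with a skip connection. Thus Theorems 1 and 2 determine the optimal ratio $e^{\Theta(L/t^2)}$ for $1\le t\le c\sqrt L$, already for residual ReLU networks.

**Corollary 1 (Square-root law).** *Assume $\mathrm P\ne\mathrm{NP}$. Let $t_*$ be the infimum of the slacks at which a polynomial-time certifier has ratio 2 on all networks of depth $L$ in a given class. There is an absolute constant $c>0$ such that:*

i. *for ellipsoidal gradient sets, $c\sqrt L\le t_*\le16\sqrt L$;*

ii. *for convex gradient sets of dimension at most $m\le L$, $\ c\sqrt{mL}\le t_*\le16\sqrt{2mL\ln(16m)}$.*

### 4.2. Certification for General Gradient Sets

One might hope to avoid the dependence on $m$ by using the exact shapes of the sets in place of their enclosing ellipsoids. This is not possible, even for symmetric sets.

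**Theorem 3 (Hardness from shape).** *Fix $L\ge1$ and $m\ge3$ with $m+1$ a power of two, and let $p=\infty$. On networks of depth $L$ with centrally symmetric $m$-dimensional gradient sets, it is NP-hard to achieve slack 1 and ratio*
$$\Big(\frac{m}{3\ln(2m+2)}\Big)^{L/2}.$$

For other values of $m$, round down to the nearest admissible one. Together with Theorem 1, this shows that the unavoidable loss in $\ell_\infty$ radius is $m^{1/2+o(1)}$ per layer.

### 4.3. Certification with Feedback

Consider an equilibrium model $u=\varphi(Mu+Wx)$ with $N$ scalar neurons. It has at most one equilibrium for every choice of $\lambda$-Lipschitz neurons exactly when $\lambda\mu(M)<1$, where
$$\mu(M)^{-1}=\min\{\|D\|:\ D\text{ real diagonal},\ \det(I-DM)=0\}.$$
We set $\mu(M)=0$ if there is no such $D$. This is the real structured singular value with non-repeated scalar blocks. Rump (1997) showed that the spectral radius of the entrywise absolute value of $M$ approximates it within $(3+2\sqrt2)N$. The exponent of $N$ is optimal.

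**Theorem 4 (Hardness with feedback).** *For every $\varepsilon\in(0,1)$, it is NP-hard to compute, from a rational $N\times N$ matrix $M$, a number between $\mu(M)$ and $N^{1-\varepsilon}\mu(M)$.*

**Summary.** Width costs nothing in a feedforward network. Depth costs slack $\sqrt L$, and general gradient sets cost a further factor of about $\sqrt m$. With feedback, the cost is nearly linear in the number of neurons.

## 5. Discussion

**Branch scaling makes robustness certifiable.** Suppose an architecture is $\gamma$-Lipschitz for all members with given ellipsoidal gradient sets, possibly for reasons that are hard to verify. After the nonlinear part of each member is divided by $16\sqrt L$, program (2) certifies the constant $2\gamma$. By Corollary 1, no efficient certifier offers this guarantee with a divisor $o(\sqrt L)$.

**Short proofs do not help.** Our reductions start from NP-hard gap problems. Unless $\mathrm{NP}=\mathrm{coNP}$, the lower bounds therefore apply to all certificates of polynomial size that can be checked in polynomial time, however long it takes to find them.

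**Limitations of the analysis.** The results are worst-case, and the constants are not optimised. The benchmark uses only the gradient sets, so methods that inspect the members can beat it on particular networks. The two bounds in Corollary 1(ii) differ by a factor of order $\sqrt{\log 2m}$. For general sets, we have not determined the optimal ratio at slacks between $\sqrt m$ and $m$.

## 6. Conclusion

We have extended $\mathcal S$-Lipschitz certification from weighted averages to arbitrary networks of classifiers. A single semidefinite program has a guarantee that depends only on the depth and on the shapes of the gradient sets. Its dependence on depth is optimal among all polynomial-time methods unless $\mathrm P=\mathrm{NP}$.

## A. List of symbols

| Symbol | Meaning |
|---|---|
| $L,\ N,\ \ell(j)$ | depth, number of members, layer of member $j$ |
| $\mathcal S_j,\ m_j$ | gradient set of member $j$ and its affine dimension |
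| $c_j,\ A_j$ | centre and shape of its least enclosing ellipsoid |
| $T_j\subset\mathbb R^{m_j}$ | normalised set, defined by $\mathcal S_j=c_j+A_j^\top T_j$ |
| $\Lambda(t)$ | optimal Lipschitz bound after dilation by $t$ |
| $\Gamma$ | value of program (2) |
| $\kappa$ | shape constant of Theorem 1 |
| $K=1.79$ | an upper bound on Grothendieck's constant |

## B. Deferred Proofs

We use four published results.

**Fact 1 (Grothendieck's inequality; Krivine, 1979).** For every real matrix $(C_{ik})$ and all unit vectors $U_i,Y_k$,
$$\sum_{i,k} C_{ik}\langle U_i,Y_k\rangle\le K\max_{\sigma_i,\tau_k\in\{\pm1\}}\sum_{i,k} C_{ik}\sigma_i\tau_k.$$
By convex separation, for finitely many unit vectors there are therefore random signs with $\langle U_i,Y_k\rangle=K\,\mathbb E\,\sigma_i\tau_k$ for all $i,k$.

**Fact 2 (John, 1948).** Suppose the unit ball is the least-volume ellipsoid containing a convex body $T\subset\mathbb R^n$. Then some finitely supported random vector $V\in T$ satisfies $\mathbb EV=0$ and $\mathbb EVV^\top=I/n$. In particular $0\in T$. If $T$ is centrally symmetric, it contains the ball of radius $n^{-1/2}$.

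**Fact 3 (Håstad, 2001).** Let $\operatorname{val}(G)$ be four times the maximum cut of a graph $G$. Given $G$ and a rational $\theta>0$, it is NP-hard to distinguish $\operatorname{val}(G)\ge1.05\,\theta$ from $\operatorname{val}(G)<\theta$. (Any constant below $17/16$ may replace $1.05$.)

**Fact 4 (Chan, 2016, Theorem 5.4).** Let $m\ge3$, and let $C$ be a subgroup of $\{\pm1\}^m$ in which every two coordinates are jointly uniform. An instance is an explicit distribution over $m$-tuples $\pi$ of literals on variables $a\in\{\pm1\}^q$. Write $\pi(a)\in\{\pm1\}^m$ for the values of the literals. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases:

- some $a$ satisfies $\mathbb P_\pi(\pi(a)\in C)\ge1-\varepsilon$;
- every $a$ satisfies $|\mathbb E_\pi\,\chi(\pi(a))|\le\varepsilon$ for every nontrivial character $\chi$ of $\{\pm1\}^m$.

### B.1. Proof of Proposition 1

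Fix $x$ and $\delta$. For each member,
$$-\rho_{\mathcal S_j}(-\Delta y_j)\le\Delta u_j\le\rho_{\mathcal S_j}(\Delta y_j).$$
Since $\mathcal S_j$ is compact and convex, $\Delta u_j=s_j^\top\Delta y_j$ for some $s_j\in\mathcal S_j$. The increments thus solve the equations of the linear network with members $s_j$. Hence $\Delta h=g(s)^\top\delta\le\rho_{\mathcal S_*}(\delta)$.

Conversely, suppose $g(s)^\top\delta>r$ for some admissible $s$. Replace member $j$ by $y\mapsto u_j(x)+s_j^\top(y-y_j(x))$. This function is $\mathcal S_j$-Lipschitz, all outputs at $x$ are unchanged, and $h(x+\delta)=-r+g(s)^\top\delta>0$. ∎

### B.2. One weight for a whole layer

Members with $m_j=0$ are affine and can be absorbed into the wiring. The next lemma provides a single random weight that serves all remaining members at once. This is why the width does not enter.

**Lemma 1.** *There is a bounded random variable $\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\kappa^2$ that has the following property. For every $j$ and every $w\in\mathbb R^{m_j}$ with $|w|\le1$, some random vector $v\in T_j$ on the same probability space satisfies $\mathbb Ev=0$ and $\mathbb E\zeta v=w$.*

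*Proof.* In the ellipsoidal and symmetric cases, $T_j$ contains the ball of radius $1/\kappa$. Take $\zeta=\pm\kappa$ with equal probabilities, and $v=\zeta w/\kappa^2$.

In the general case, let $\omega$ be uniform on $(0,1)$ and put
$$\Phi(\omega)=\Big(2\sqrt{m\,\omega(1-\omega)}-\tfrac12\Big)_+,\qquad \zeta=\Phi'(\omega).$$
The function $\Phi$ is Lipschitz and vanishes outside $[\omega_0,1-\omega_0]$, where $\omega_0=1/(16m)$. Hence $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2\le m\int_{\omega_0}^{1-\omega_0}\frac{d\omega}{\omega(1-\omega)}\le2m\ln(16m).$$

Let $\mathcal D$ be the set of vectors $\mathbb E\zeta v$, where $v:(0,1)\to T_j$ is measurable with mean zero. It is the image of a weakly compact convex subset of $L^2$ under a continuous linear map, so it is compact and convex. It suffices to show that $\rho_{\mathcal D}(\nu)\ge1$ for every unit vector $\nu$.

Realise the vector $V$ of Fact 2 as a step function of $\omega$, ordered so that $X=\nu^\top V$ is nonincreasing. Then $|X|\le1$, $\mathbb EX=0$ and $\mathbb EX^2\ge1/m$. With $Q(a)=\mathbb P(X>a)$, we have
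$$X=\int_{-1}^1\big(\mathbf 1_{X>a}-Q(a)\big)\,da.$$
Minkowski's inequality in $L^2$ gives $\int_{-1}^1\sqrt{Q(1-Q)}\,da\ge m^{-1/2}$. Up to a null set, the event $\{X>a\}$ is the interval $(0,Q(a))$. Therefore
$$\mathbb E\zeta X=\int_{-1}^1\Phi(Q(a))\,da\ \ge\ 2\sqrt m\int_{-1}^1\sqrt{Q(1-Q)}\,da-1\ \ge\ 1.\qquad∎$$

### B.3. The multilinear inequality

Give each member a variable $v_j\in\mathbb R^{m_j}$. For an interval $I\subset\{1,\dots,L\}$, let $\mathcal P_I$ be the space of functions of $(v_j)_{\ell(j)\in I}$ that are affine in the variables of each layer when the other layers are fixed. Every $P\in\mathcal P_I$ has a unique expansion
$$P(v)=P(0)+\sum_{q\ge1}\ \sum_{j_1\prec\dots\prec j_q}P_{j_1\dots j_q}(v_{j_1},\dots,v_{j_q})$$
into multilinear forms. If $I$ is split into consecutive intervals $I_1,I_2$, then $\mathcal P_I=\mathcal P_{I_1}\otimes\mathcal P_{I_2}$.

Suppose we are given vectors $\gamma_{ij}\in\mathbb R^{m_j}$ for $i\prec j$, of the form
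$$\gamma_{ij}=K\,\mathbb E\,\sigma_i\tau_j,\qquad \sigma_i\in[-1,1],\quad \tau_j\in\mathbb R^{m_j},\quad|\tau_j|\le1, \tag{3}$$
where $(\sigma,\tau)$ is random with finite support. *Boundary data* are vectors $\alpha_j\in\mathbb R^{m_j}$ with $|\alpha_j|\le1$ and scalars $\beta_j\in[-1,1]$. They define a linear functional on $\mathcal P_I$:
$$\Theta_I^{\alpha,\beta}(P)=\sum_{q\ge1}\ \sum_{j_1\prec\dots\prec j_q}P_{j_1\dots j_q}\big(\alpha_{j_1},\gamma_{j_1j_2},\dots,\gamma_{j_{q-1}j_q}\big)\,\beta_{j_q}.$$

**Lemma 2.** *Let $I=\{1,\dots,L\}$, and suppose $P\in\mathcal P_I$ satisfies $|P|\le1$ on $\prod_jtT_j$. Then, for all boundary data,*
$$1+K\,|\Theta_I^{\alpha,\beta}(P)|\le\tfrac65\big(1+256\kappa^2/t^2\big)^{L/2}.$$

*Proof.* **Step 1: a cost for functionals.** Let $I$ now be any interval. Call a random point $v\in\prod_{\ell(j)\in I}tT_j$ *centred* if $\mathbb EP(v)=P(0)$ for all $P\in\mathcal P_I$. Let $\Theta$ be a linear functional on $\mathcal P_I$ that vanishes on constants. A *representation* of $\Theta$ is a random pair $(v,\zeta)$ such that $v$ is centred and
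$$\Theta(P)=\mathbb E\,\zeta P(v)\quad\text{for all }P\in\mathcal P_I.$$
Taking $P=1$ shows that $\mathbb E\zeta=0$. Let $\|\Theta\|$ be the infimum of $(\mathbb E\zeta^2)^{1/2}$ over all representations. If $|P|\le1$ on the product set, then $|\Theta(P)|\le\|\Theta\|$.

The cost is absolutely homogeneous. It is also subadditive. To see this, take representations of $\Theta_1,\Theta_2$ whose weights have $L^2$ norms at most $\eta_1,\eta_2>0$. Use the $i$-th with probability $\eta_i/(\eta_1+\eta_2)$, and divide its weight by that probability. The result is centred and represents $\Theta_1+\Theta_2$, and its weight has second moment at most $(\eta_1+\eta_2)^2$.

Next let $(v^1,\zeta_1)$ and $(v^2,\zeta_2)$ be independent representations of functionals $\Theta_1,\Theta_2$ on consecutive intervals. Write $\operatorname{ev}$ for evaluation at 0. Testing on products $P_1P_2$ shows that $(v^1,v^2)$ is centred. It also shows that the weight $\zeta_1+\zeta_2$ represents $\Theta_1\otimes\operatorname{ev}+\operatorname{ev}\otimes\Theta_2$, and that $\zeta_1\zeta_2$ represents $\Theta_1\otimes\Theta_2$. The two weights are independent with mean zero, so
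$$\|\Theta_1\otimes\operatorname{ev}+\operatorname{ev}\otimes\Theta_2\|\le\sqrt{\|\Theta_1\|^2+\|\Theta_2\|^2},\qquad\|\Theta_1\otimes\Theta_2\|\le\|\Theta_1\|\,\|\Theta_2\|. \tag{4}$$

**Step 2: one layer.** Let $W(n)$ be the supremum of $K\|\Theta_I^{\alpha,\beta}\|$ over all intervals of at most $n$ layers and all boundary data. For a single layer, $\Theta_I^{\alpha,\beta}(P)=\sum_jP_j(\beta_j\alpha_j)$. Apply Lemma 1 to each member with $w=\beta_j\alpha_j$, obtaining $v_j$. Since $P$ is affine, the pair $((tv_j)_j,\ \zeta/t)$ is a representation. Hence
$$W(1)\le b:=K\kappa/t.$$

**Step 3: joining intervals.** Split $I$ into consecutive intervals $I_1,I_2$. A chain $j_1\prec\dots\prec j_q$ lies in $I_1$, lies in $I_2$, or has exactly one consecutive pair $i\prec j$ that crosses from $I_1$ to $I_2$. Substituting (3) for this pair gives
$$\Theta_I^{\alpha,\beta}=\Theta_{I_1}^{\alpha,\beta}\otimes\operatorname{ev}+\operatorname{ev}\otimes\Theta_{I_2}^{\alpha,\beta}+K\,\mathbb E_{\sigma,\tau}\big[\Theta_{I_1}^{\alpha,\sigma}\otimes\Theta_{I_2}^{\tau,\beta}\big].$$
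Both $(\alpha,\sigma)$ and $(\tau,\beta)$ are boundary data. Subadditivity and (4) yield
$$W(n_1+n_2)\le\sqrt{W(n_1)^2+W(n_2)^2}+W(n_1)W(n_2). \tag{5}$$
In particular,
$$1+W(n_1+n_2)\le(1+W(n_1))(1+W(n_2)). \tag{6}$$

**Step 4: solving the recursion.** If $b>1/8$, then (6) gives
$$1+W(L)\le(1+b)^L\le(1+17b^2)^{L/2}.$$

Suppose $b\le1/8$, and put $x_k=2^{k/2}b$. We claim that $W(2^k)\le x_k+4x_k^2$ as long as $x_k\le1/8$. This holds for $k=0$. If it holds for such a $k$, then $W(2^k)\le\frac32x_k$, and (5) gives
$$W(2^{k+1})\le\sqrt2\,x_k+\big(4\sqrt2+\tfrac94\big)x_k^2\le\sqrt2\,x_k+8x_k^2=x_{k+1}+4x_{k+1}^2.$$

Take the largest $k$ with $x_k\le1/8$. Then $W(2^k)\le3/16$ and $2^k>1/(128b^2)$. The $L$ layers split into at most $1+128b^2L$ intervals of length at most $2^k$. By (6),
$$1+W(L)\le\big(\tfrac{19}{16}\big)^{1+128b^2L}\le\tfrac65\,e^{24b^2L}\le\tfrac65(1+72b^2)^{L/2}.$$
The last step uses $e^{48x}\le1+72x$ on $[0,1/64]$, which follows from convexity. Since $72K^2<256$, the lemma follows in both cases. ∎

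### B.4. Proof of Theorem 1

For linear members $s_j=c_j+A_j^\top v_j$ we have $e_j=v_j^\top z_j$. Expanding (1) shows that $g(s)^\top\delta$ equals
$$H_\delta(v)=\sum_{\ell(j_0)=0}\delta_{j_0}\Big(f_{j_0}+\sum_{q\ge1}\ \sum_{j_0\prec j_1\prec\dots\prec j_q}f_{j_q}\prod_{k=1}^q\langle M_{j_kj_{k-1}},v_{j_k}\rangle\Big).$$
Thus $H_\delta\in\mathcal P_I$ for $I=\{1,\dots,L\}$. If $\|\delta\|_p\le1$, then $|H_\delta|\le\Lambda(t)$ on $\prod_jtT_j$, and this set contains 0.

If all $v_j\in T_j$, then $|e_j|\le|z_j|$. Multiplying the scalars $e_i$ by a fixed unit vector therefore gives a feasible point of (2). Hence $\Lambda(1)\le\Gamma$.

For the upper bound, take an optimal solution of (2), and write $E_i=|E_i|U_i$ with unit vectors $U_i$. Put
$$Y_{jb}=\frac{|E_j|\,Z_{jb}}{\sum_{b'}|Z_{jb'}|^2},\qquad \gamma_{ij}=\big(\langle U_i,Y_{jb}\rangle\big)_{b\le m_j}.$$
If the denominator vanishes, then $E_j=0$ and we set $Y_{jb}=0$. Feasibility gives $\sum_b|Y_{jb}|^2\le1$. Moreover,
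$$|E_j|=\sum_b\langle Z_{jb},Y_{jb}\rangle=\sum_{i\prec j}|E_i|\,\langle M_{ji},\gamma_{ij}\rangle. \tag{7}$$

Apply Fact 1 to the $U_i$ and to unit vectors in the directions of the $Y_{jb}$. This gives random signs $\sigma_i$ and $\hat\tau_{jb}$. Then (3) holds with $\tau_j=(|Y_{jb}|\hat\tau_{jb})_b$, also for indices $i$ in layer 0.

Choose a unit vector $\nu$ with $\Gamma=\langle\sum_if_iE_i,\nu\rangle$, and put $\beta_i=\langle U_i,\nu\rangle$. Then $\Gamma=\sum_if_i|E_i|\beta_i$. Substituting (7) repeatedly gives
$$\Gamma=\sum_{\ell(j_0)=0}|E_{j_0}|\Big(f_{j_0}\beta_{j_0}+\sum_{q\ge1}\ \sum_{j_0\prec\dots\prec j_q}f_{j_q}\beta_{j_q}\prod_{k=1}^q\langle M_{j_kj_{k-1}},\gamma_{j_{k-1}j_k}\rangle\Big).$$
Define $\delta(\sigma)=(|E_i|\sigma_i)_{\ell(i)=0}$, and define $\delta(\beta)$ in the same way. Both lie in the unit $\ell_p$ ball. Using (3) for the first link $\gamma_{j_0j_1}$, we obtain
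$$\Gamma=H_{\delta(\beta)}(0)+K\,\mathbb E_{\sigma,\tau}\,\Theta_I^{\tau,\beta}\big(H_{\delta(\sigma)}\big).$$
The first term is at most $\Lambda(t)$. Applying Lemma 2 to the second, by homogeneity, gives the stated bound. For $t=16\kappa\sqrt L$ the ratio is at most $\frac65\sqrt e<2$. ∎

### B.5. Proofs of Theorem 2 and Corollary 1

**The voting subnetwork.** Let $\Sigma\subset\mathbb R^{m+1}$ be the probability simplex and $\bar s$ its barycentre. Every member has the gradient set $\mathcal S=\bar s+(\Sigma-\bar s)/t$. By symmetry, its least enclosing ellipsoid is centred at $\bar s$, so $\mathcal S^{(t)}=\Sigma$. The first coordinate of a point of $\mathcal S$ can take every value between
$$p_0=\frac1{m+1}\qquad\text{and}\qquad p_1=p_0+\frac{1-p_0}{t}.$$

The subnetwork has a scalar input $\xi$. For $0\le k\le n$, put $V_{n,k}=\xi$ if $k>n(p_0+p_1)/2$, and $V_{n,k}=-\xi$ otherwise. For $0\le k\le l<n$, let $V_{l,k}$ be the output of a member with input
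$$(V_{l+1,k+1},\ V_{l+1,k},\dots,V_{l+1,k})\in\mathbb R^{m+1}.$$
The output is $V_{0,0}$, and the depth is $n$. With linear members, $V_{0,0}=a\xi$ for a number $a$, which we call the gain.

If all gradients lie in $\mathcal S^{(t)}$, every member takes a convex combination of its inputs. Hence $|a|\le1$.

Now let all members use one point of $\mathcal S$, with first coordinate $p'$. Then
$$a=2\,\mathbb P\big(\operatorname{Bin}(n,p')>n(p_0+p_1)/2\big)-1.$$
We have $p_1-p_0\ge1/(2t)$ and $p_1\le1/m+1/t$. For $p'\in\{p_0,p_1\}$, Chebyshev's inequality bounds the probability of falling on the wrong side of the threshold by
$$\frac{4p_1}{n(p_1-p_0)^2}\le\frac{16(t^2/m+t)}{n}\le\frac1{200}.$$
By continuity in $p'$, every gain in $[-0.99,0.99]$ is attained with gradients in $\mathcal S$.

**The reduction.** We use the standard link between cuts and bilinear forms (cf. Alon & Naor, 2006). Let $B$ be the Laplacian of a graph $G$ on $q$ vertices. Since $B$ is positive semidefinite, Cauchy–Schwarz and convexity give
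$$\max_{a,a'\in[-1,1]^q}|a'^\top Ba|=\max_{a\in\{\pm1\}^q}a^\top Ba=\operatorname{val}(G). \tag{8}$$

Build a block as follows. Feed a scalar into $q$ voting subnetworks, and multiply their outputs by $B$. Feed the $q$ results into $q$ further subnetworks, and add the outputs. The block has depth $2n$ and gain $a'^\top Ba$, where $a$ and $a'$ are the gains in the two stages.

Put $k=\lfloor L/(2n)\rfloor$ blocks in series, leaving any remaining layers empty. By (8),
$$\Lambda(t)\le\operatorname{val}(G)^k,\qquad\Lambda(1)\ge\big(0.99^2\operatorname{val}(G)\big)^k.$$
If $\operatorname{val}(G)<\theta$, a certifier with slack $t$ and ratio $1.02^k$ returns less than $(1.02\,\theta)^k$. If $\operatorname{val}(G)\ge1.05\,\theta$, it returns at least $(1.029\,\theta)^k$. Fact 3 proves Theorem 2. ∎

**The corollary.** The upper bounds are Theorem 1. For the lower bounds, suppose $m\le L$ and $1\le t\le c\sqrt{mL}$. Rounding $t$ up only weakens the guarantee, so we may take $t$ to be an integer with $t\le2c\sqrt{mL}\le2cL$. Then
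$$n\le3200(t^2/m+2t)\le12800(c^2+c)L.$$
For a small absolute constant $c$, this gives $\lfloor L/(2n)\rfloor\ge36$. Since $1.02^{36}>2$, Theorem 2 applies. Part (i) is the case $m=1$. ∎

### B.6. Proof of Theorem 3

Write $m+1=2^k$, and let $C\subset\{\pm1\}^m$ be the Hadamard code. It consists of the $m+1$ characters of $\mathbb F_2^k$, restricted to the nonzero points, and it satisfies the hypothesis of Fact 4. Put $\mathcal S=\frac1m\operatorname{conv}(C\cup-C)$.

Given an instance of Fact 4, extend each $\pi$ linearly to $\mathbb R^q$ and define
$$V=\max_{a\in[-1,1]^q}\mathbb E_\pi\,\rho_{\mathcal S}(\pi(a)).$$
By convexity, the maximum is attained at a sign vector $a^*$.

In the first case of Fact 4, $V\ge1-\varepsilon$. In the second case, expand $\rho_{\mathcal S}$ in characters on $\{\pm1\}^m$. Its values lie in $[0,1]$, so every coefficient has modulus at most 1. For uniform $z\in\{\pm1\}^m$ this gives
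$$V\le\frac1m\,\mathbb E\max_{w\in C\cup-C}\langle w,z\rangle+2^m\varepsilon\le\sqrt{\frac{2\ln(2m+2)}m}+2^m\varepsilon.$$
The last step is the standard bound for the maximum of $2m+2$ sub-Gaussian variables with variance proxy $m$. For small enough $\varepsilon$, the bounds in the two cases differ by a factor greater than $\sqrt{m/(3\ln(2m+2))}$.

One layer of the network maps $a\in\mathbb R^q$ to $a'\in\mathbb R^q$ as follows. For each coordinate $i$ and each tuple $\pi$, it has a member with gradient set $\mathcal S$, input $\pi(a)$ and output $u_{i,\pi}$. It sets $a'_i=\mathbb E_\pi u_{i,\pi}$.

With linear members, $\|a'\|_\infty\le V\|a\|_\infty$. Since $\mathcal S=-\mathcal S$, suitable members map $a^*$ to $Va^*$. Stack $L$ such layers and output the first coordinate. Then $\Lambda(1)=V^L$, so a certifier with the stated ratio distinguishes the two cases. ∎

### B.7. Proof of Theorem 4

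We replace the vote by a gambler's ruin. Take $G,\theta,B,q$ as in B.5, and put $n=(12q)^{\lceil1/\varepsilon\rceil}$.

A subnetwork with input $\xi'$ has variables $e_k$ for $|k|<n$. They determine $V_k$ and $z_k$ through
$$V_{\pm n}=\pm\xi',\qquad V_k=\tfrac12(V_{k+1}+V_{k-1})+e_k,\qquad z_k=\tfrac12(V_{k+1}-V_{k-1}).$$
This Dirichlet problem has a unique solution, which is linear in $(\xi',e)$. For $e=0$ the solution is $V_k=k\xi'/n$. The output $V_0$ is therefore a linear function of $e$ alone.

Suppose that $e_k=D_kz_k$ with all $|D_k|<1$. Then $V$ is harmonic for the walk that steps from $k$ to $k+1$ with probability $(1+D_k)/2$ and otherwise to $k-1$. Hence $V_k=a_k\xi'$ with $|a_k|\le1$. If all $D_k$ equal $\lambda$, the gambler's ruin formula gives the gain
$$a_0=\tanh(n\operatorname{artanh}\lambda).$$
Since $\tanh3>0.99$, every gain in $[-0.99,0.99]$ is attained with $|\lambda|\le3/n$.

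Wire $2q$ such subnetworks into one block as in B.5. Close the loop by setting the input $\xi$ of the block equal to its output divided by $\theta$. Each subnetwork's output depends only on its own variables $e_k$. So $\xi$ and all the $z_k$ are linear functions of the full vector $e\in\mathbb R^N$, where $N=2q(2n-1)$. Write $z=Me$. The matrix $M$ is rational and computable in polynomial time, and $\det(I-DM)=0$ exactly when $e=Dz$ has a nonzero solution.

Suppose $\operatorname{val}(G)<\theta$, and let $e=Dz$ with $\|D\|<1$. By (8), $|\xi|\le\operatorname{val}(G)|\xi|/\theta$, so $\xi=0$. Then all $V_k$ vanish in the first stage, and hence in the second, so $e=0$. Therefore $\mu(M)\le1$.

Suppose instead that $\operatorname{val}(G)\ge1.05\,\theta$. Let $a^*$ be a sign vector attaining (8). Give both stages the gains $\sqrt{\theta/\operatorname{val}(G)}\,a^*$, which is possible with $\|D\|\le3/n$. The gain around the loop is then exactly 1, so there is a solution with $\xi=1$. It has $e\ne0$ because $\xi$ is linear in $e$. Therefore $\mu(M)\ge n/3$.

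Finally, $N^{1-\varepsilon}<4q\,n^{1-\varepsilon}\le n/3$. An approximation within $N^{1-\varepsilon}$ thus distinguishes the two cases of Fact 3. ∎
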